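\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Consistent Feature Selection for Analytic Deep Neural Networks\\ without Global Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for feature selection with penalized deep networks describe a global minimizer of a non-convex objective, whereas training returns an approximate stationary point.
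General results on stationary points need the risk to be curved at its minimizers, and this fails for over-parameterized networks.

We show that analyticity can take the place of curvature.
For an analytic network of any fixed depth and width, Group Lasso followed by Adaptive Group Lasso selects exactly the significant features at \emph{every} approximate stationary point that respects a norm budget and has training error within a constant of the noise level.
The constant does not depend on the sample size, the number $p$ of features, the number $s$ of significant ones, or the strength $\beta$ of the weakest.
The inputs may be dependent, and $\mathrm{poly}(s,1/\beta)\log p$ samples suffice.
It follows that proximal gradient descent recovers the features from any start of constant accuracy, and does so in polynomial time without a given start when the true input weights have bounded group norm.
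The main tool is a \L{}ojasiewicz gradient inequality that holds uniformly over input dimensions and input distributions.
\end{abstract}

\section{Introduction}

A common way to learn which inputs matter to a prediction is to train a neural network with a group penalty on its input weights, and to report the inputs whose weights survive \citep{scardapane2017,feng2017,lemhadri2021}.
Such a report is useful only if it describes the data, rather than the place where the optimizer happened to stop.

\citet{dinh2020a} gave this practice a theoretical basis.
They proved that the Adaptive Group Lasso, with weights computed from a Group Lasso fit (GL+AGL), is selection consistent for analytic deep networks with a fixed number of inputs.
Their argument handles unidentifiability through \L{}ojasiewicz's distance inequality.
It compares the objective at the estimator with the objective at the truth, so both non-convex problems have to be solved globally.
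Later selection results for penalized networks, including those in high dimensions, are also about global minimizers \citep{li2023,tan2026}.
The networks used in practice, and in the simulations of \citet{dinh2020a}, come from gradient methods, which promise only approximate stationarity.

For better-behaved models this gap has been closed.
Stationary points are statistically accurate under restricted strong convexity \citep{loh2015,loh2017}, under a margin condition on the risk \citep{elsener2019}, or when the critical points of the risk are non-degenerate \citep{mei2018}.
A single redundant hidden unit violates these conditions.
For neural networks, \citet{taheri2025} bound the prediction error of stationary points of shallow linear models and of certain shallow ReLU models.
Whether the stationary points of a deep network select the right features under dependent inputs has, to our knowledge, remained open.

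In this work, we prove that they do once the training error is below a fixed threshold.
The threshold is determined by the architecture, the shape of the true function and two regularity constants of the data.
It does not shrink as features are added or as signals become weaker.
The result covers saddle points as well as local minima, allows $p\gg n$ and a growing number of significant features, and assumes nothing about identifiability, Hessians or irrepresentability.
We then show that proximal gradient descent finds such points.

\section{Feature selection at stationary points of analytic networks}

We write the model of \citet{dinh2020a} as
\[
f_\alpha(x)=g(\theta,Px),\qquad \alpha=(P,\theta),\qquad x\in\R^p .
\]
The matrix $P\in\R^{d\times p}$ holds the input weights, and its column $P_j$ belongs to feature $j$.
The vector $\theta\in\R^q$ holds the bias of the input layer and all parameters of the later layers.
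We require that $g(\theta,h)$ is real analytic, and that $g$ and each of its partial derivatives grow at most polynomially in $h$, uniformly over compact sets of $\theta$.
This holds for feed-forward and residual networks of any depth with tanh, sigmoid, softplus, GELU, SiLU, sine or polynomial activations.
With $\|\cdot\|$ the Euclidean (Frobenius) norm and $A\ge1$, the feasible set is
\[
\mc W=\{(P,\theta):\ \|P\|\le A,\ \theta\in[-A,A]^q\}.
\]

\begin{Assumption}\label{ass}
The data $(X_i,Y_i)_{i\le n}$ are i.i.d.\ copies of $(X,Y)$, where $X\in[-1,1]^p$ and $Y=f_{\alpha^*}(X)+\epsilon$ with $\alpha^*=(P^*,\theta^*)\in\mc W$, $\E[\epsilon\mid X]=0$ and $\E\epsilon^2\le\sigma^2$.
There is $K\ge2$ such that, for $1\le m\le 2d$ and every $U\in\R^{m\times p}$ with orthonormal rows,
\begin{itemize}
\item[(i)] $\E\exp(\|UX\|/K)\le2$;
\item[(ii)] $\mathbb P(UX\in D)\le1-1/K$ for every Borel set $D\subset\R^m$ of volume at most $1/K$.
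\end{itemize}
\end{Assumption}

\paragraph{Remarks.}
Low-dimensional projections of the input should thus have light tails and should not concentrate on a tiny set.
For fixed $p$, every distribution with a density on the cube qualifies, by absolute continuity.
One $K$ serves, for all $p$, the centered log-concave laws on the cube whose covariance eigenvalues lie in a fixed compact subset of $(0,\infty)$, since their projections have bounded densities and exponential tails \citep{lovasz2007}.
Conditions (i) and (ii) are preserved by mixing.
With a larger $K$, they are also preserved by adding any independent vector that satisfies (i), which allows nonlinear dependence among the features.

A feature is \emph{significant} if $f_{\alpha^*}$ depends on it.
Let $\mc S$ be the set of significant features and $s=|\mc S|\ge1$.
Setting the other columns of $P^*$ to zero does not change $f_{\alpha^*}$, so we assume that they vanish.
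We put
\[
\beta=\min\Big\{1,\ \min_{j\in\mc S}\|\partial f_{\alpha^*}/\partial x^{[j]}\|_{L^2}\Big\},\qquad
\Delta(\alpha)=\|f_\alpha-f_{\alpha^*}\|_{L^2},
\]
where $x^{[j]}$ is the $j$-th coordinate of $x$ and $L^2$ refers to the law of $X$.
The risk and the empirical risk under the square loss are $R$ and $R_n$, so that $R(\alpha)-R(\alpha^*)=\Delta(\alpha)^2$.

\paragraph{Constants.}
All constants ($c$, $C$, $\nu$, $\varepsilon_0$ and so on) are positive and depend only on $g$, $A$, $K$, $\sigma$ and the \emph{profile} $(\theta^*,P^*P^{*\top})$ of the true network.
Unnumbered ones may change from line to line.
The profile determines $f_{\alpha^*}$ up to a rotation of the input, as the link function does in a multi-index model.
It leaves $p$, $s$ and $\beta$ free, and no constant depends on these or on $n$.

The two objectives are those of \citet{dinh2020a,dinh2020b}, which build on \citet{zou2006}.
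The Group Lasso (GL) objective is
\[
R_n(\alpha)+\lambda L(\alpha),\qquad L(\alpha)=\sum_{j=1}^p\|P_j\|.
\]
Given a GL estimate $\hat\alpha$ and $\gamma,\zeta>0$, the Adaptive Group Lasso (AGL) objective is
\[
R_n(\alpha)+\sum_{j=1}^p w_j\|P_j\|,\qquad w_j=\zeta\|\hat P_j\|^{-\gamma},
\]
where an infinite weight forces its column to be zero.

\begin{Definition}[Stationarity]
A point $\alpha\in\mc W$ is $\tau$-stationary for one of these objectives if $\|\nabla R_n(\alpha)+z+y\|\le\tau$ for some subgradient $z$ of the penalty at $\alpha$ and some vector $y$ in the outward normal cone of $\mc W$ at $\alpha$.
\end{Definition}

\begin{Definition}[Low loss]
Fix a budget $\ell\ge2A\sqrt s$ and let $\mc W_\ell=\{\alpha\in\mc W:L(\alpha)\le\ell\}$.
A point $\alpha$ is low-loss if $\alpha\in\mc W_\ell$ and $R_n(\alpha)\le R_n(\alpha^*)+\varepsilon_0$, where $\varepsilon_0$ is the constant fixed in Section~\ref{sec:geometry}.
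\end{Definition}

Every network in $\mc W$ that uses only significant features has $L(\alpha)\le\ell/2$.
In particular, a point of $\mc W_\ell$ is low-loss if its training error is within $\varepsilon_0$ of the smallest one in $\mc W_\ell$.
For fixed $p$ one can take $\ell=2A\sqrt p$, and the budget is then no restriction.
Some condition on the loss is needed: a constant network with zero input and output weights can be stationary, and it selects nothing.

\section{Consistent feature selection without global optimization}

To learn something from stationarity, one needs directions along which the objective would decrease.
We use two of them.
\begin{itemize}
\item Shrinking all non-significant columns changes the risk at rate $O(\Delta^2)$. At a stationary point their total norm is therefore $O(\Delta^2/\lambda)$.
\item A second direction lowers the risk at rate $\Delta^2$ and barely raises the penalty. It shows that $\Delta^2$ is of smaller order than $\lambda$.
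\end{itemize}
In a regular model the second direction would point at $\alpha^*$.
For a network it has to be constructed.
The classical gradient inequality of \L{}ojasiewicz is not enough for this, since its exponent, constant and neighborhood depend on $p$ and on the law of $X$.
Moreover, a direction of small Euclidean length can raise the penalty by $\sqrt p$ times that length.

\subsection{Characterizing the risk near its minimizers}\label{sec:geometry}

We will use without comment that, by Assumption~\ref{ass}(i), $(\E\|HX\|^a)^{1/a}\le C_a\|H\|$ for every matrix $H$ with $p$ columns and every $a\ge2$.
With the growth condition on $g$, this gives
\begin{equation}\label{eq:lip}
\|f_\alpha-f_{\alpha'}\|_{L^2}\le C\|\alpha-\alpha'\|\qquad\text{for all }\alpha,\alpha'\in\mc W .
\end{equation}

We first remove $p$ from the problem.
Fix $u^*\in\R^{d\times r^*}$ of full column rank with $u^*u^{*\top}=P^*P^{*\top}$.
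Then $P^*=u^*V^*$, where $V^*$ has orthonormal rows and its columns outside $\mc S$ are zero.
Given $\alpha\in\mc W$, put $u=PV^{*\top}$.
The singular value decomposition of $P-uV^*$ yields
\begin{equation}\label{eq:split}
P=uV^*+MV,
\end{equation}
where $M\in\R^{d\times r}$ has nonzero, pairwise orthogonal columns $M_l$, $0\le r\le d$, and the matrix $U$ obtained by stacking $V^*$ and $V$ has orthonormal rows.
Define
\begin{align*}
\mc A_r&=\{(\theta,u,M):\ \theta\in[-A,A]^q,\ \|u\|^2+\|M\|^2\le A^2,\ M^\top M\text{ is diagonal}\},\\
F(a,x)&=g(\theta,ux'+Mx'')-g(\theta^*,u^*x'),\qquad a=(\theta,u,M),\quad x=(x',x'')\in\R^{r^*+r}.
\end{align*}
Then $f_\alpha(x)-f_{\alpha^*}(x)=F(a,Ux)$ for all $x\in\R^p$.
Conversely, with $U$ held fixed, every $a\in\mc A_r$ defines through \eqref{eq:split} a point of $\mc W$ for which this identity holds.
Neither $\mc A_r$ nor $F$ involves $p$ or the law of $X$.

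We need resolution of singularities \citep{hironaka1964} in the following form.
\begin{quote}
Let $\mc A\subset\R^N$ be compact and semialgebraic, and let $\varphi_0,\dots,\varphi_r$ be analytic on $\R^N$.
There are finitely many analytic maps $\pi:(-2,2)^e\to\R^N$ with values in $\mc A$, called charts, such that the sets $\pi([-1,1]^e)$ cover $\mc A$ and each $\varphi_l\circ\pi$ is either identically zero or a monomial times an analytic function without zeros.
\end{quote}
This is the uniformization theorem, followed by reduction to normal crossings of the product of the nonzero $\varphi_l$ on each component \citep[Theorem 0.1 and Section 4]{bierstone1988}.
For each $r\le d$, we apply it to $\mc A_r$ with
\[
\varphi_0(a)=\int_{[-1,1]^{r^*+r}}F(a,x)^2\,dx,\qquad \varphi_l(a)=\|M_l\|^2\quad(1\le l\le r).
\]
This fixes a finite family of charts once and for all.
We write $t^k=\prod_i t_i^{k_i}$ and $|k|=\sum_i k_i$.

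\begin{Lemma}\label{lem:normal}
The following holds in each chart.
\begin{itemize}
\item[(i)] Either $F(\pi(t),x)\equiv0$, or $F(\pi(t),x)=t^kG(t,x)$ with $G$ analytic.
In the second case, $G$ and its derivatives are polynomially bounded in $x$, uniformly over $t\in[-1,1]^e$, and
\[
\E\,G(t,UX)^2\ge c
\]
for all $t\in[-1,1]^e$ and all $U$ with $r^*+r$ orthonormal rows.
\item[(ii)] Each column $M_l(\pi(t))$ is either identically zero or equal to $t^{k(l)}E_l(t)$, where $E_l$ is an analytic vector without zeros.
\end{itemize}
\end{Lemma}

\begin{proof}
Let $\Phi(t,x)=F(\pi(t),x)$.
If $\varphi_0\circ\pi\equiv0$, then $\Phi\equiv0$ by analyticity.
Otherwise, being nonnegative, $\varphi_0\circ\pi$ equals $t^{2k}\psi(t)$ with $\psi>0$.

We claim that $\partial_{t_i}^j\Phi$ vanishes on $\{t_i=0\}$ whenever $j<k_i$.
If not, take the least $j$ for which this fails, and a point $t^0$ with $t^0_i=0$ such that $\partial_{t_i}^j\Phi(t^0,\cdot)\not\equiv0$.
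This function is analytic, so its square has a positive integral over the cube.
Along the $t_i$-line through $t^0$, the function $\varphi_0\circ\pi$ then vanishes to order exactly $2j<2k_i$, a contradiction.

Taylor's formula with integral remainder, applied in each $t_i$ in turn, now gives $\Phi=t^kG$ with
\[
G(t,x)=\int_{[0,1]^e}(\partial_t^k\Phi)(\xi_1t_1,\dots,\xi_et_e,x)\,\mu_k(d\xi)
\]
for a finite measure $\mu_k$.
Hence $G$ is analytic and inherits the growth bounds of $g$.
By continuity, the integral of $G(t,\cdot)^2$ over the cube equals $\psi(t)>0$ for every $t$.
Thus no $G(t,\cdot)$ is identically zero.
The same division argument, applied to $\|M_l\|^2$, proves (ii).

It remains to bound $\E G^2$ from below.
By Assumption~\ref{ass}(i), there is a ball $B_0$, depending only on $K$, with $\mathbb P(UX\notin B_0)\le1/(2K)$.
There is also $a_0>0$ such that $\{x\in B_0:|G(t,x)|\le a_0\}$ has volume at most $1/K$ for all $t\in[-1,1]^e$.
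Otherwise, by compactness and uniform continuity, there would be a single $t$ for which these sets have volume at least $1/K$ for every $a_0>0$.
The zero set of the nonzero analytic function $G(t,\cdot)$ would then have positive volume, which is impossible.
Assumption~\ref{ass}(ii) now gives $\mathbb P(|G(t,UX)|>a_0)\ge1/(2K)$.
\end{proof}

For each $\alpha\in\mc W$, we fix a decomposition \eqref{eq:split}, a chart and a point $t\in[-1,1]^e$ with $\pi(t)=(\theta,u,M)$.
By Lemma~\ref{lem:normal}, either $f_\alpha\equiv f_{\alpha^*}$, or
\begin{equation}\label{eq:form}
f_\alpha(x)-f_{\alpha^*}(x)=t^kG(t,Ux)\qquad\text{and}\qquad c|t^k|\le\Delta(\alpha)\le C|t^k| .
\end{equation}
For a direction $\eta$ in parameter space, $\eta_j$ and $\eta_\theta$ denote its $P_j$- and $\theta$-components.

\begin{Theorem}[Dimension-free \L{}ojasiewicz inequality]\label{thm:loj}
There are $\varepsilon_0\in(0,1/2]$, $\nu\ge3$ and $C$ with the following property.
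For every $\alpha\in\mc W$ whose error $\Delta=\Delta(\alpha)$ satisfies $0<\Delta^2\le2\varepsilon_0$, there is a smooth curve in $\mc W$, defined on an open interval and passing through $\alpha$, whose velocity $\eta$ at $\alpha$ satisfies
\begin{itemize}
\item[(i)] $\ip{\nabla R(\alpha)}{\eta}\ge\Delta^2$ and $\|\eta\|\le C\Delta^{2/\nu}$;
\item[(ii)] $\|\eta_j\|\le C\|P_j\|$ and $\ip{\eta_j}{P_j}\ge-C\Delta^{2/\nu}\|P_j\|^2$ for every $j\notin\mc S$.
\end{itemize}
In particular, $\|\nabla R(\alpha)\|\ge c\,(R(\alpha)-R(\alpha^*))^{1-1/\nu}$.
\end{Theorem}

\begin{proof}
We use \eqref{eq:form}.
If $k=0$ then $\Delta\ge c$, which we exclude by taking $\varepsilon_0$ small.
Among the indices with $k_i\ge1$, choose $i$ with $|t_i|$ smallest.
Let $\nu\ge3$ be at least $2|k|$ in every chart.
Since $|t_i|^{|k|}\le|t^k|\le C\Delta$ and $\Delta\le1$, we have
\[
|t_i|\le C\Delta^{2/\nu}.
\]
Replace $t_i$ by $t_i\exp(\xi/k_i)$, keeping $U$ and the other coordinates of $t$ fixed.
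For $\xi$ near $0$ this stays in $(-2,2)^e$, so it defines a curve in $\mc W$.
Differentiation along the curve at $\xi=0$, denoted by a dot, is the operator $(t_i/k_i)\partial_{t_i}$.

(i) The velocity is $\eta=(\dot uV^*+\dot MV,\dot\theta)$.
The rows of $U$ are orthonormal and the derivatives of $\pi$ are bounded on $[-1,1]^e$, so $\|\eta\|\le C|t_i|$.
Moreover,
\begin{equation}\label{eq:euler}
\ip{\nabla_\alpha f_\alpha(x)}{\eta}=t^k\tilde G(t,Ux),\qquad \tilde G=G+\frac{t_i}{k_i}\partial_{t_i}G .
\end{equation}
By Lemma~\ref{lem:normal} and \eqref{eq:form},
\[
\ip{\nabla R(\alpha)}{\eta}=2t^{2k}\,\E[(G\tilde G)(t,UX)]\ge2\Delta^2-C|t_i|\Delta^2 ,
\]
which is at least $\Delta^2$ if $\varepsilon_0$ is small.

(ii) The columns $M_l$ are nonzero, so they have the second form in Lemma~\ref{lem:normal}(ii).
As $\|E_l\|$ is bounded below on $[-1,1]^e$,
\[
\dot M_l=a_lM_l+N_l,\qquad a_l=k(l)_i/k_i\in[0,C],\qquad \|N_l\|\le C|t_i|\,\|M_l\|.
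\]
For $j\notin\mc S$, the $j$-th column of $V^*$ is zero.
Hence $P_j=\sum_lV_{lj}M_l$ and $\eta_j=\sum_lV_{lj}\dot M_l$.
The $M_l$ are orthogonal, so $|V_{lj}|\,\|M_l\|\le\|P_j\|$.
This gives $\|\eta_j\|\le C\|P_j\|$ and
\[
\ip{\eta_j}{P_j}\ge\sum_la_lV_{lj}^2\|M_l\|^2-C|t_i|\,\|P_j\|^2\ge-C\Delta^{2/\nu}\|P_j\|^2 . \qedhere
\]
\end{proof}

\paragraph{Remarks.}
Part (i) says that the risk has no critical value in $(R(\alpha^*),R(\alpha^*)+2\varepsilon_0]$, however many inputs there are.
Part (ii) says that moving along $-\eta$ can enlarge a non-significant column only by a small fraction of its own norm, which avoids the factor $\sqrt p$.
The proof does not use that $X$ is bounded, so the theorem also covers well-conditioned centered Gaussian inputs.

Let $v_\alpha$ be the parameter vector that has the non-significant columns of $\alpha$ and is zero elsewhere.
Let $\nabla_j$ denote the gradient with respect to $P_j$.

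\begin{Lemma}\label{lem:deriv}
There are $c_0$ and $C$ such that, for all $\alpha\in\mc W$,
\begin{itemize}
\item[(i)] $|\ip{\nabla R(\alpha)}{v_\alpha}|\le C\Delta(\alpha)^2$;
\item[(ii)] if $\Delta(\alpha)\le c_0\beta$, then $\|P_j\|\ge c_0\beta$ for all $j\in\mc S$;
\item[(iii)] $\|\nabla_jR(\alpha)\|\le C\Delta(\alpha)$ for all $j$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) We may assume \eqref{eq:form}, since otherwise $\nabla R(\alpha)=0$.
Let $\Pi$ be the projection onto the non-significant coordinates.
As $f_{\alpha^*}$ does not depend on them,
\[
\ip{\nabla_\alpha f_\alpha(x)}{v_\alpha}=\sum_{j\notin\mc S}x^{[j]}\frac{\partial(f_\alpha-f_{\alpha^*})}{\partial x^{[j]}}(x)=t^k\ip{\nabla_xG(t,Ux)}{U\Pi x}.
\]
Since $\|U\Pi\|\le\sqrt{2d}$, this function has $L^2$ norm at most $C\Delta(\alpha)$.
The claim follows from the Cauchy--Schwarz inequality.

(ii) In the same way, $\|\partial(f_\alpha-f_{\alpha^*})/\partial x^{[j]}\|_{L^2}\le C\Delta(\alpha)$.
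Also, $\partial f_\alpha/\partial x^{[j]}=\ip{\nabla_hg(\theta,Px)}{P_j}$ has $L^2$ norm at most $C\|P_j\|$.
So $\beta\le C\Delta(\alpha)+C\|P_j\|$ for $j\in\mc S$, and we take $c_0=1/(2C)$.

(iii) Apply the Cauchy--Schwarz inequality to $\nabla_jR=2\E[(f_\alpha-f_{\alpha^*})(X)\,X^{[j]}\nabla_hg(\theta,PX)]$.
\end{proof}

We now fix $\varepsilon_0$, small enough for Theorem~\ref{thm:loj} and such that
\begin{equation}\label{eq:gradone}
\Delta(\alpha)^2\le2\varepsilon_0\quad\Longrightarrow\quad\max_j\|\nabla_jR(\alpha)\|\le1 .
\end{equation}

\subsection{Convergence of Group Lasso}

The randomness of the sample enters the next three theorems through a single event (proof in Appendix).

\begin{Lemma}[Generalization bound]\label{lem:gen}
There are constants $C_0$ and $b$ such that the following holds.
For $\delta\in(0,1)$, put
\[
\kappa_n=\frac{C_0\,\ell^{\,b}}{\delta}\sqrt{\frac{\log(2p)}n},\qquad
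\kappa_n'=\frac{C_0\,s^{b/2}}{\delta}\sqrt{\frac{\log(2s)}n}.
\]
On an event $\mc E$ of probability at least $1-\delta$:
\begin{itemize}
\item[(i)] for all $\alpha\in\mc W_\ell$ and all $j$, each of the quantities
\[
|R_n(\alpha)-R_n(\alpha^*)-\Delta(\alpha)^2|,\qquad\|\nabla_\theta(R_n-R)(\alpha)\|,\qquad\|\nabla_j(R_n-R)(\alpha)\|
\]
is at most $\kappa_n$;
\item[(ii)] for all $\alpha$ and $\eta$ as in Theorem~\ref{thm:loj} with $v_\alpha=0$, we have $|\ip{\nabla(R_n-R)(\alpha)}{\eta}|\le\kappa_n'\Delta(\alpha)$.
\end{itemize}
\end{Lemma}

Write $\|\eta\|_1=\|\eta_\theta\|+\sum_j\|\eta_j\|$.
Let $\alpha\in\mc W_\ell$ be $\tau$-stationary, with subgradient $z$ and normal vector $y$.
On $\mc E$,
\begin{equation}\label{eq:test}
\ip{\nabla R(\alpha)}{\eta}+\ip z\eta\le(\kappa_n+\tau)\|\eta\|_1\qquad\text{whenever }\ip y\eta\ge0 .
\end{equation}
The condition on $\eta$ holds if $\alpha-\eta\in\mc W$.
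It holds with equality for the direction of Theorem~\ref{thm:loj}, because the curve stays in $\mc W$ on both sides of $\alpha$.

\begin{Theorem}[Convergence of Group Lasso]\label{thm:gl}
There are $C_1\ge32$ and $C_2\ge1$ such that the following holds on $\mc E$, for all $\lambda$ and $\tau$ with $C_1(\kappa_n+\tau)\le\lambda\le1/\ell$.
Every low-loss $\tau$-stationary point $\hat\alpha$ of the GL objective satisfies
\[
\Delta(\hat\alpha)^2\le C_2(\lambda\ell)^{\nu/(\nu-1)}
\qquad\text{and}\qquad
\sum_{j\notin\mc S}\|\hat P_j\|\le\rho:=C_2\,\ell\,(\lambda\ell)^{1/(\nu-1)}.
\]
In particular, $\Delta(\hat\alpha)\le\rho$.
\end{Theorem}

\begin{proof}
Write $\Delta=\Delta(\hat\alpha)$ and $L_0=\sum_{j\notin\mc S}\|\hat P_j\|$.
Taking $C_1\ge1/\varepsilon_0$, we have $\Delta^2\le\varepsilon_0+\kappa_n\le2\varepsilon_0$.

We first apply \eqref{eq:test} with $\eta=v_{\hat\alpha}$.
Here $\ip z\eta=\lambda L_0$ and $\|\eta\|_1=L_0$.
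Lemma~\ref{lem:deriv}(i) and $\kappa_n+\tau\le\lambda/2$ give
\begin{equation}\label{eq:null}
L_0\le C\Delta^2/\lambda .
\end{equation}
If $\Delta=0$, we are done.
Otherwise, let $\eta$ be the direction of Theorem~\ref{thm:loj}.
The significant columns contribute at least $-\lambda\sqrt s\,\|\eta\|$ to $\ip z\eta$.
For $j\notin\mc S$, either $\hat P_j=\eta_j=0$, or $z_j=\lambda\hat P_j/\|\hat P_j\|$ and $\ip{z_j}{\eta_j}\ge-C\lambda\Delta^{2/\nu}\|\hat P_j\|$.
Both $\sqrt s$ and $L_0$ are at most $\ell$, so
\[
\ip z\eta\ge-C\lambda\ell\,\Delta^{2/\nu}.
\]
By Theorem~\ref{thm:loj} and \eqref{eq:null},
\[
\|\eta\|_1\le(1+\sqrt s)\|\eta\|+CL_0\le C\ell\,\Delta^{2/\nu}+C\Delta^2/\lambda .
\]
Substituting into \eqref{eq:test}, we obtain
\[
\Delta^2\le C\lambda\ell\,\Delta^{2/\nu}+\frac C{C_1}\Delta^2,
\]
where $C$ does not depend on $C_1$.
For $C_1\ge2C$, this gives $\Delta^{2(\nu-1)/\nu}\le2C\lambda\ell$, which is the first bound.
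The second follows from \eqref{eq:null}.
Finally, $\Delta\le\rho$ because $\lambda\ell\le1\le\ell$ and $\nu\ge2$.
\end{proof}

\subsection{Feature selection consistency of GL+AGL}

We can now prove the main result.

\begin{Theorem}[Selection at all low-loss stationary points]\label{thm:main}
There is $c_1$ such that the following holds.
Let $\gamma>0$, put $\bar w=\zeta(c_0\beta)^{-\gamma}$, and suppose that
\begin{equation}\label{eq:tuning}
C_1(\kappa_n+\tau)\le\lambda,\qquad\rho\le c_1\beta,\qquad4\rho^\gamma\le\zeta,\qquad\ell\bar w\le c_1\beta^2 .
\end{equation}
On $\mc E$, let $\hat\alpha$ be any low-loss $\tau$-stationary point of the GL objective, and let $\tilde\alpha$ be any low-loss $\tau$-stationary point of the AGL objective built from $\hat\alpha$.
Then
\[
\{j:\tilde P_j\ne0\}=\mc S
\qquad\text{and}\qquad
R(\tilde\alpha)-R(\alpha^*)\le(\kappa_n')^2+C(\sqrt s\,\bar w+\tau).
\]
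\end{Theorem}

\begin{proof}
Take $c_1\le\min\{1,c_0\}$.
Since $\nu\ge3$, we have
\begin{equation}\label{eq:small}
\lambda\ell\le\rho^{\nu-1}\le c_1\beta^2\le1,
\end{equation}
so Theorem~\ref{thm:gl} applies to $\hat\alpha$.
Together with Lemma~\ref{lem:deriv}(ii), it gives
\begin{equation}\label{eq:weights}
w_j\le\bar w\quad(j\in\mc S),\qquad\qquad w_j\ge\zeta\rho^{-\gamma}\ge4\quad(j\notin\mc S).
\end{equation}
Write $\Delta=\Delta(\tilde\alpha)$. As before, $\Delta^2\le2\varepsilon_0$.

Suppose that $\tilde P_j\ne0$ for some $j\notin\mc S$.
Apply \eqref{eq:test} to the direction that equals $\tilde P_j$ in column $j$ and is zero elsewhere.
By \eqref{eq:gradone}, this gives
\[
w_j\le\|\nabla_jR(\tilde\alpha)\|+\kappa_n+\tau\le2,
\]
which contradicts \eqref{eq:weights}.
Hence $v_{\tilde\alpha}=0$.

If $\Delta=0$, Lemma~\ref{lem:deriv}(ii) finishes the proof.
Otherwise, let $\eta$ be the direction of Theorem~\ref{thm:loj} at $\tilde\alpha$.
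Its non-significant columns vanish and $\|\eta\|\le C$.
By \eqref{eq:test} and \eqref{eq:small},
\[
\Delta^2\le C\ell(\bar w+\lambda)\le Cc_1\beta^2 .
\]
For $c_1$ small, $\Delta\le c_0\beta$, and Lemma~\ref{lem:deriv}(ii) shows that every significant column is nonzero.

For the risk bound, we test stationarity against the same $\eta$, now using Lemma~\ref{lem:gen}(ii).
This gives $\Delta^2\le\kappa_n'\Delta+C(\sqrt s\,\bar w+\tau)$, and the bound follows from $2\kappa_n'\Delta\le(\kappa_n')^2+\Delta^2$.
\end{proof}

\begin{Corollary}\label{cor:samples}
\begin{itemize}
\item[(i)] For each $\gamma>0$ there is $C_\gamma$ such that \eqref{eq:tuning} can be satisfied, with $\tau>0$, whenever
\[
n\ge C_\gamma\,\delta^{-2}\,(\ell/\beta)^{C_\gamma}\log(2p).
\]
\item[(ii)] Suppose that $\ell/\beta\le(\log n)^{O(1)}$ and $\log p\le n^{1-3a}$ for some $a\in(0,1/3)$.
Choose $\lambda=n^{-a}$, $\zeta=n^{-2}$, $\gamma=\log\log n$ and $\tau=1/n$.
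With probability tending to one, all points $\tilde\alpha$ of Theorem~\ref{thm:main} select $\mc S$.
Their excess risk is $O_P(s^b\log(2s)/n)$, uniformly over these points.
\end{itemize}
\end{Corollary}

\begin{proof}
(i) Choose $\zeta$ with $\ell\bar w=c_1\beta^2$.
Then choose $\lambda$ with $\rho=\min\{c_1\beta,(\zeta/4)^{1/\gamma}\}$, and let $\tau=\lambda/(2C_1)$.
The number $1/\lambda$ is bounded by a polynomial in $\ell/\beta$, and the only remaining requirement is $\kappa_n\le\lambda/(2C_1)$.

(ii) For fixed $\delta$, we have $\kappa_n\le n^{-3a/2+o(1)}$ and $\rho=n^{-a/(\nu-1)+o(1)}$.
So $\rho^\gamma$ decays faster than every power of $n$, while $\bar w=n^{-2+o(1)}$.
Thus \eqref{eq:tuning} holds for large $n$, and $\sqrt s\,\bar w+\tau=O(1/n)$.
\end{proof}

\paragraph{Remarks.}
The threshold $\varepsilon_0$ does not depend on $\beta$.
A network that omits a weak feature can therefore be low-loss, and the theorem shows that it cannot be stationary.
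The tuning in part (ii) does not involve the unknown exponent $\nu$.
For bounded $s$ it gives the parametric rate $1/n$, with no factor $\log p$.

Theorem~\ref{thm:main} has no analogue for group SCAD or group MCP, although stationary points of such penalties do recover the support in regular models \citep{loh2017}.
Take noiseless data from a network with $\|P^*\|<A$ and a first-layer unit whose outgoing weights are zero.
Connect that unit to a non-significant feature with a small fixed weight.
The training error stays zero.
For small $\lambda$, these penalties are locally constant in every nonzero column, so we obtain a local minimizer with the wrong support.

Assumption~\ref{ass}(ii) cannot be dropped.
Let $f_\alpha(x)=\sin(Px+\theta)$ and $f_{\alpha^*}(x)=\sin x^{[1]}$, with $X^{[1]}$ uniform, $X^{[2]}$ an independent random sign and $A\ge7$.
Then $P=(1,2\pi)$, $\theta=0$ minimizes the risk with a positive definite Hessian.
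For fixed $\gamma$, as $n\to\infty$ and $\lambda,\zeta\to0$, both objectives have local minimizers converging to this point, and these select the second feature.

\subsection{Proximal gradient descent}

Both penalties have the form $\sum_jw_j\|P_j\|$.
Proximal gradient descent (PGD) iterates
\[
\alpha^+=\argmin_{\alpha'\in\mc W}\ \ip{\nabla R_n(\alpha)}{\alpha'}+\frac\Lambda2\|\alpha'-\alpha\|^2+\sum_jw_j\|P_j'\|,
\]
and returns $\alpha^+$ as soon as $2\Lambda\|\alpha^+-\alpha\|\le\tau$.
We take $\tau>0$ and $\Lambda=Cp^C(1+n^{-1}\sum_iY_i^2)$, with $C$ large in terms of $g$ and $A$.
Then the objective never increases, one step raises $L$ by at most $\ell/8$, and the returned point is $\tau$-stationary (details in Appendix).

Given a finite list $\mc I\subset\mc W$ of starting points, which may depend on the data, we proceed as follows.
\begin{enumerate}
\item For each start in $\mc I$ and each integer $J\ge0$ with $2^J\lambda\le1/\ell$, run PGD on the GL objective with constants $2^J\lambda,2^{J-1}\lambda,\dots,\lambda$ in turn. Each run begins where the previous one stopped.
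\item Among the final points that lie in $\mc W_\ell$, let $\hat\alpha$ have the smallest training error.
\item Set to zero the columns of $\hat\alpha$ whose adaptive weight is at least $4$. From this point, run PGD on the AGL objective and return the result $\tilde\alpha$.
\end{enumerate}

\begin{Theorem}[Selection by proximal gradient descent]\label{thm:pgd}
There is $\varepsilon_1$ such that, if $c_1$ is small enough, the following holds on $\mc E$ under \eqref{eq:tuning}.
If $\mc I$ contains a point $\alpha_0$ with $L(\alpha_0)\le\ell/2$ and $\Delta(\alpha_0)^2\le\varepsilon_1$, then the output $\tilde\alpha$ satisfies the conclusions of Theorem~\ref{thm:main}.
The total number of PGD steps is at most $|\mc I|$ times a polynomial in $p$, $1/\tau$ and $n^{-1}\sum_iY_i^2$.
\end{Theorem}

\begin{proof}
Let $c_2\le1$ be a small constant, put $\varepsilon_1=c_2/16$, and take $c_1\le c_2$.
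By \eqref{eq:small}, there is $J\ge0$ such that the numbers $\lambda_m=2^{J-m}\lambda$ satisfy $c_2/2<\lambda_0\ell\le c_2$.
Consider the runs $m=0,\dots,J$ that begin at $\alpha_0$.
Let $\alpha_m$ be the starting point of run $m$ and $\Delta_m=\Delta(\alpha_m)$.

We show by induction that every iterate is low-loss and has $L\le7\ell/8$.
Let $\alpha$ be an iterate of run $m$, and assume the claim for all earlier iterates.
One step raises $L$ by at most $\ell/8$, so $\alpha\in\mc W_\ell$.
The objective has not increased during the run, and Lemma~\ref{lem:gen} gives
\[
\lambda_mL(\alpha)\le\lambda_mL(\alpha_m)+\Delta_m^2+2\kappa_n .
\]
The same inequality holds at the end of each earlier run.
For $1\le i\le m$, the point $\alpha_i$ is low-loss and $\tau$-stationary for the constant $2\lambda_i$.
Hence $\Delta_i^2\le C(\lambda_i\ell)^{\nu/(\nu-1)}$ by Theorem~\ref{thm:gl}.
Summing two geometric series, we obtain
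\[
L(\alpha)\le L(\alpha_0)+\sum_{i=0}^m\frac{\Delta_i^2+2\kappa_n}{\lambda_i}
\le\frac\ell2+\frac\ell8+C\ell\,c_2^{1/(\nu-1)}+\frac4{C_1}\le\frac{7\ell}8
\]
for $c_2$ small.
Also,
\[
R_n(\alpha)-R_n(\alpha^*)\le\Delta_m^2+\kappa_n+\lambda_m\ell\le Cc_2\le\varepsilon_0 .
\]
This completes the induction.
So one of the candidates in step 2 is low-loss, and therefore $\hat\alpha$ is low-loss.
It is also $\tau$-stationary, so \eqref{eq:weights} holds.

Since $\bar w\le1$, step 3 starts from $\hat\alpha-v_{\hat\alpha}$.
By Theorem~\ref{thm:gl} and \eqref{eq:lip}, this point has $\Delta\le C\rho$.
Let $\alpha$ be this point or a later iterate with $v_\alpha=0$.
Then $\alpha\in\mc W_\ell$ and, since the objective has not increased,
\[
R_n(\alpha)-R_n(\alpha^*)\le C\rho^2+\kappa_n+\ell\bar w\le Cc_1\le\varepsilon_0
\]
for $c_1$ small.
By \eqref{eq:gradone}, $\|\nabla_jR_n(\alpha)\|\le2<w_j$ for $j\notin\mc S$.
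These columns therefore remain zero in the next step.
By induction, $\tilde\alpha$ is low-loss, and Theorem~\ref{thm:main} applies.
The steps are counted in the Appendix.
\end{proof}

Because $\varepsilon_1$ is a constant, a starting point needs to contain only the strongest features.
The descent finds the others.

\begin{Corollary}[Polynomial time]\label{cor:time}
Suppose that $L(\alpha^*)\le B$.
There is an integer $m$, depending on $B$ but not on $n$, $p$, $s$ or $\beta$, with the following properties.
\begin{itemize}
\item[(i)] The list of all $\alpha\in\mc W$ with at most $m$ nonzero columns and all entries in $m^{-1}\mathbb Z$ has size $O(p^m)$ and satisfies the hypothesis of Theorem~\ref{thm:pgd}.
\item[(ii)] Suppose that $|\Cov(X^{[j]},Y)|\ge\mu>0$ for the $\min\{m,s\}$ features with the largest $\|P_j^*\|$, and that $n\ge C(\delta\mu)^{-2}\log(2p)$.
With probability at least $1-\delta$, the list can be restricted to the $\lceil C/\mu^2\rceil$ features with the largest absolute sample covariance with $Y$.
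Its size is then bounded in terms of $B$ and $\mu$.
\end{itemize}
\end{Corollary}

\begin{proof}
(i) Keep the $m$ largest columns of $P^*$.
The squared norms of the others sum to at most $B^2/m$.
Round the remaining entries and those of $\theta^*$ toward zero.
The resulting point $\alpha_0$ is in the list, and $L(\alpha_0)\le L(\alpha^*)\le\ell/2$.
By \eqref{eq:lip}, $\Delta(\alpha_0)^2\le C(B^2+d+q)/m$, which is at most $\varepsilon_1$ for $m$ large.

(ii) By Lemma~\ref{lem:process} and Markov's inequality, all sample covariances are within $\mu/4$ of their targets with probability at least $1-\delta$.
Any feature ranked at least as high as one used by $\alpha_0$ then has $|\Cov(X^{[j]},Y)|\ge\mu/2$.
Since $|\Cov(\ip aX,Y)|\le C$ for unit vectors $a$, we have $\sum_j\Cov(X^{[j]},Y)^2\le C$.
So there are at most $C/\mu^2$ such features.
\end{proof}

\paragraph{Remark.}
If $\mc S$ and the law of the significant features are fixed, the covariance condition in (ii) holds with some $\mu>0$ for Lebesgue-almost every $\alpha^*$ supported on $\mc S$.
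Indeed, $\alpha\mapsto\Cov(X^{[j]},f_\alpha(X))$ is analytic, and its gradient in $P_j$ at $P=0$ is $\operatorname{Var}(X^{[j]})\nabla_hg(\theta,0)$.
This is nonzero for some $\theta\in\R^q$, because $\theta$ contains the input bias and $g$ is not constant in $h$.
For almost every true network, the number of starts needed thus stays bounded as $n$ and $p$ grow.

\section{Conclusions and Discussions}

For analytic networks, GL+AGL does not need to be solved globally.
Below a fixed level of training error, all stationary points within the norm budget report the same set of features, and it is the correct one.
This remains true when the features far outnumber the samples.

\subsection{Comparison to related works}

The closest work is \citet{dinh2020a}.
We take from it the model, the estimator, the idea of replacing identifiability by a \L{}ojasiewicz inequality, and the argument that a large adaptive weight forces a column to vanish.
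Our setting differs in two technical respects: the input weights lie in a ball instead of a cube, and $g$ has polynomial growth.
In this setting, global minimizers for fixed $p$ are low-loss stationary points once the penalties are small, so their consistency is a special case of Theorem~\ref{thm:main}.
The regime $p\gg n$ was posed as an open direction in that paper.

\citet{li2023} and \citet{tan2026} prove high-dimensional selection results for global minimizers, with two-layer ReLU networks and growing deep networks respectively.
\citet{li2026} assume a polynomial growth condition on the risk.
\citet{du2025} obtain selection with a computational guarantee by avoiding gradient training and using Stein's formula, which relies on the score of the input law.
\citet{ruan2025} show that stationary points of a population kernel objective discard Gaussian noise features, and \citet{tsikouras2025} prove a related statement for second-order stationary points of networks with Gaussian inputs.
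Those two results need no bound on the loss.
Ours needs one, but gives exact recovery from finite samples, at first-order stationary points and for unknown dependent input laws.

Several tools are borrowed.
The factorization $t^kG$ is the standard form of singular learning theory \citep{watanabe2009}.
Deriving the gradient inequality of a fixed analytic function from a resolution is also known; see \citet{feehan2019}.
\citet{zhou2021} construct a descent direction in the low-loss region of two-layer networks with Gaussian inputs, with explicit constants.
What is new in Theorem~\ref{thm:loj} is that one resolution serves all input dimensions and input laws, for any analytic architecture, and that the resulting direction respects the group penalty column by column.
Decreasing $\lambda$ geometrically follows path-following methods such as that of \citet{wang2014}, and the screening in Corollary~\ref{cor:time} is that of \citet{fan2008}.

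\subsection{Future works}

Our constants come from a resolution of singularities and are not explicit.
They depend on the architecture and the profile, and $\varepsilon_0$ and $\varepsilon_1$ may be very small.
Effective bounds would be needed to let the depth or width grow with $n$.
We have not shown that a single run from a standard random initialization becomes low-loss.
When $L(\alpha^*)$ is unbounded, our polynomial-time guarantee requires a start of constant accuracy.
Finally, Lemma~\ref{lem:normal} uses that a nonzero analytic function cannot vanish on a set of positive volume, so ReLU networks call for a different argument.

\section*{Broader Impact}

The results give conditions under which independent training runs agree on the selected features, which matters when networks are used as scientific evidence.
They assume a correctly specified model and concern predictive relevance.
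A selected feature need not be a cause of the outcome.

\section{Appendix}

\subsection{A uniform deviation bound}

We write $\E_n$ for the sample average.

\begin{Lemma}\label{lem:process}
Let $T$ be a compact cube, and let $\phi(t,h)$ be a smooth function on $T\times\R^m$ with $|\phi|+\|\nabla\phi\|\le C(1+\|h\|)^{b-1}$, where $b\ge1$.
Let $(X_i,\omega_i)$ be i.i.d.\ with $X_i\in[-1,1]^p$ and $\E\omega_i^2\le C$.
For $\ell\ge1$,
\[
\E\sup_{t,H}\big|(\E_n-\E)[\omega\,\phi(t,HX)]\big|\le C'\ell^{\,b}\sqrt{\frac{\log(2p)}n},
\]
where $t\in T$ and $H$ ranges over the $m\times p$ matrices whose rows have $\ell_1$ norm at most $\ell$.
The constant $C'$ depends only on $C$, $b$, $m$ and $T$.
\end{Lemma}

\begin{proof}
We use the vector contraction inequality of \citet{maurer2016}.
It states that if real functions $\psi_i$ and vector-valued functions $y_i$ on a countable set satisfy $|\psi_i(a)-\psi_i(a')|\le\|y_i(a)-y_i(a')\|$, then
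\[
\E\sup_a\sum_i\chi_i\psi_i(a)\le\sqrt2\,\E\sup_a\sum_{i,k}\chi_{ik}\,y_i^{[k]}(a),
\]
where the $\chi$'s are independent random signs.
By continuity, we may restrict $(t,H)$ to a countable dense set.

Subtract $\phi(t_0,0)$ from $\phi$ for a fixed $t_0\in T$.
This changes the expected supremum by $O(n^{-1/2})$.
The class now contains the zero function, so the supremum of the absolute value is at most the sum of the two one-sided suprema.
We symmetrize each of them and condition on the data.
Since $\|HX_i\|\le\sqrt m\,\ell$, the contraction inequality applies with $y_i=C'\ell^{\,b-1}|\omega_i|\,(t,HX_i)$.

Apart from the factor $C'\ell^{\,b-1}$, each coordinate of $t$ contributes at most a constant times $(\sum_i\omega_i^2)^{1/2}$ to its right side.
Each row of $H$ contributes at most
\[
\ell\;\E_\chi\max_j\Big|\sum_i\chi_{ik}|\omega_i|X_i^{[j]}\Big|\le\ell\Big(2\log(2p)\sum_i\omega_i^2\Big)^{1/2}.
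\]
We divide by $n$ and use $\E(\sum_i\omega_i^2)^{1/2}\le\sqrt{Cn}$.
\end{proof}

For Corollary~\ref{cor:time}(ii), take $\omega\in\{1,Y\}$ and $\phi(t,h)\in\{1,h\}$, with $m=\ell=1$.
This bounds the deviations of $\E_n[X^{[j]}Y]$, $\E_nX^{[j]}$ and $\E_nY$, and hence those of the sample covariances, uniformly in $j$.

\subsection{Proof of Lemma \ref{lem:gen}}

(i) We have
\begin{align*}
R_n(\alpha)-R_n(\alpha^*)&=\E_n\big[(f_\alpha-f_{\alpha^*})^2-2\epsilon(f_\alpha-f_{\alpha^*})\big],\\
\nabla R_n(\alpha)&=2\,\E_n\big[(f_\alpha-f_{\alpha^*}-\epsilon)\nabla_\alpha f_\alpha\big],
\end{align*}
where $\nabla_\theta f_\alpha=\nabla_\theta g(\theta,PX)$ and $\nabla_jf_\alpha=X^{[j]}\nabla_hg(\theta,PX)$.
The expectations of these two expressions are $\Delta(\alpha)^2$ and $\nabla R(\alpha)$.
Every coordinate of the integrands is a sum of two terms of the form $\omega\,\phi(\theta,HX)$, with $\omega\in\{1,\epsilon\}$.
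Here $H$ stacks $P$, $P^*$ and the $j$-th coordinate row.
Its rows have $\ell_1$ norm at most $\ell$, and the index $j$ enters only through $H$.
So the number of functions $\phi$ depends only on $d$ and $q$.
Lemma~\ref{lem:process} and Markov's inequality give (i) with probability at least $1-\delta/2$.

(ii) If $v_\alpha=0$, the non-significant columns of $MV=P-uV^*$ vanish.
The columns of $M$ are linearly independent, so the non-significant columns of $V$, and hence of $U$, vanish too.
Thus $UX$ involves only $s$ features, and the rows of $U$ have $\ell_1$ norm at most $\sqrt s$.
By \eqref{eq:form} and \eqref{eq:euler},
\[
\ip{\nabla(R_n-R)(\alpha)}{\eta}=2t^{2k}(\E_n-\E)[(G\tilde G)(t,UX)]-2t^k(\E_n-\E)[\epsilon\,\tilde G(t,UX)].
\]
There are finitely many charts and indices $i$, and therefore finitely many functions $G\tilde G$ and $\tilde G$.
We apply Lemma~\ref{lem:process} to each of them, with $(s,\sqrt s)$ in place of $(p,\ell)$.
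Since $t^{2k}\le|t^k|\le C\Delta(\alpha)$, Markov's inequality gives (ii) with probability at least $1-\delta/2$.
We take $C_0$ and $b$ large enough for both parts. \qed

\subsection{Details on proximal gradient descent}

On $\mc W$ we have $\|PX_i\|\le A\sqrt p$.
By the growth condition on $g$, the function $R_n$ and its first two derivatives are bounded on $\mc W$ by $Cp^C(1+\E_nY^2)$.
We may therefore assume that $\Lambda$ is at least the Lipschitz constant of $\nabla R_n$ on $\mc W$, and at least $4p\sup_{\mc W}\|\nabla R_n\|$.

The optimality conditions of the subproblem describe one step as follows.
Take a gradient step of size $1/\Lambda$ and clip $\theta$ to the cube.
Shrink the norm of column $j$ by $w_j/\Lambda$, stopping at zero.
Finally, rescale $P$ if $\|P\|>A$.
Hence $\|P_j^+\|\le\|P_j\|+\|\nabla_jR_n(\alpha)\|/\Lambda$, and so
\[
L(\alpha^+)\le L(\alpha)+1/4\le L(\alpha)+\ell/8 .
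\]
A zero column stays zero whenever $\|\nabla_jR_n(\alpha)\|\le w_j$.

The same conditions give $\nabla R_n(\alpha)+\Lambda(\alpha^+-\alpha)+z+y=0$, for a subgradient $z$ and a normal vector $y$ at $\alpha^+$.
Thus $\alpha^+$ is $2\Lambda\|\alpha^+-\alpha\|$-stationary.

Up to an additive constant, the function minimized in the subproblem majorizes the objective on $\mc W$ and equals it at $\alpha$.
It is $\Lambda$-strongly convex, so the objective decreases by at least $\frac\Lambda2\|\alpha^+-\alpha\|^2$.
This exceeds $\tau^2/(8\Lambda)$ in every step of a run except the last.
The objective is nonnegative, and at the start of any run it is at most $\sup_{\mc W}R_n+4A\sqrt p$.
Each run therefore has at most
\[
1+8\Lambda\tau^{-2}\Big(\sup_{\mc W}R_n+4A\sqrt p\Big)
\]
steps.
Since $\lambda\ge\tau$, there are at most $|\mc I|\,(1+\log_2(1/\tau))^2+1$ runs.
This proves the step count in Theorem~\ref{thm:pgd}.

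\end{document}
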